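# On Autocorrelation and Exact Sampling in the Gibbs Sampler for Gaussian Multilevel Models: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gelfand, Carlin and Trevisani (2000) gave two theorems on Gibbs sampling for overparametrized Gaussian multilevel models with known variance components. The first concerns a stationary block sampler with a proper target. It says that the lag-one autocovariance of the linear predictor vanishes as the highest level variance component grows. The second says that, when all the components grow and a generalized inverse condition holds, the limiting sampler diverges yet draws the linear predictor exactly from its posterior. We obtain both from a single matrix, the smoother defined by one pass of backfitting. The autocovariance is the posterior covariance of the predictor minus this matrix, and the generalized inverse condition says that this matrix is the least squares projection. The argument is elementary, treats all updating orders at once, and permits singular prior precisions.

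**Key words:** Autocorrelation; backfitting; estimable function; exact sampling; Gauss–Seidel iteration.

## 1 Introduction

A multilevel model usually has more effects than its likelihood can distinguish. Under vague priors, a Gibbs sampler explores the individual effects slowly. The estimable functions, which are the linear functions of the mean of the data, can nevertheless mix very well.

Gelfand and Sahu (1999, Section 5) gave an exact sampling result of this kind under an improper posterior. Gelfand, Carlin and Trevisani (2000), henceforth GCT, extended it and added a theorem on autocorrelation. Later work, such as Zanella and Roberts (2021) and Yang and Liu (2021), finds convergence rates for the whole chain under symmetry or orthogonality conditions on the design. Our aim is a short and complete proof of the two theorems of GCT, which need no such conditions. Our comments refer to their working paper; we have not compared it with the text of the journal version.

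The first theorem concerns autocorrelation after convergence. When the highest level block is updated last, GCT write the autocovariance as a matrix tending to zero times a cross-covariance. The latter also varies with the prior and must still be controlled. For the other orders they appeal to a further calculation, which is not displayed. We replace both steps by one identity, valid for every order. It involves only matrices of norm at most one, so the covariances of the individual effects, which may be unbounded, never have to be estimated.

The second theorem concerns exact sampling. GCT start from the transition kernel of Roberts and Sahu (1997), written in terms of the posterior covariance matrix, and pass to the limit. This needs care, since that matrix diverges. We write the sampler in terms of the precision matrix, which converges, and the conclusions follow by two matrix multiplications.

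Our tools are classical. That a Gaussian Gibbs sampler is a Gauss–Seidel iteration with added noise goes back to Adler (1981) and Goodman and Sokal (1989). Our equation (3), with its noise covariance, is the form used by Fox and Parker (2017). Hastie and Tibshirani (2000) developed the corresponding link with backfitting. Product formulas such as (5) are familiar in backfitting (Buja, Hastie and Tibshirani, 1989) and in subspace correction (Xu, 1992). Our contribution is to notice that these facts reduce both theorems to a few lines. We derive each of them below.

Section 2 shows the idea in the scalar case. Section 3 contains the two theorems and their proofs. Section 4 evaluates the autocovariance for the one-way layout.

## 2 A Scalar Example

Following GCT, let $Y\sim N(\eta,1)$ with $\eta=\theta+\phi$, where $\theta\sim N(0,\sigma_\theta^2)$ and $\phi\sim N(0,\sigma_\phi^2)$ independently. Put $h_\theta=\sigma_\theta^2/(1+\sigma_\theta^2)$, $h_\phi=\sigma_\phi^2/(1+\sigma_\phi^2)$ and $a=1+\sigma_\theta^2+\sigma_\phi^2$. The posterior variance of $\eta$ is $H=1-1/a$.

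Suppose we fit a number $y$ by shrinking it with the factor $h_\theta$, and then fit the residual with the factor $h_\phi$. The total fit is $Ky$, where $1-K=(1-h_\theta)(1-h_\phi)$. We shall see that the lag-one autocovariance of $\eta$ is always $H-K$. Here this gives

$$H-K=(1-h_\theta)(1-h_\phi)-1/a=-h_\theta h_\phi/a,$$

the value found by GCT. Both $1-H$ and $1-K$ are at most $1-h_\theta$, so the autocovariance vanishes as $\sigma_\theta^2\to\infty$, whatever the order of fitting. The general proof makes the same comparison with matrices.

## 3 Technical Results

The model is

$$Y=X\beta+\epsilon,\qquad X=(X_0\ X_1\ \cdots\ X_b),\qquad X_i=X_0\Delta_i\quad(i=1,\dots,b), \tag{1}$$

where $\epsilon\sim N(0,I_n)$, $b\ge1$, and $X_0$ has full column rank. The vector $\beta$ has corresponding blocks $\beta_0,\dots,\beta_b$, with $\beta_0$ at the highest level. The prior is proportional to $\exp(-\beta^TV\beta/2)$, where $V$ is block diagonal with blocks $V_i/\sigma_i^2$. The $V_i$ are fixed nonnegative definite matrices, possibly singular, and the $\sigma_i^2$ are known.

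As in GCT, we assume that $Q=X^TX+V$ is nonsingular, so that

$$\beta\mid Y\sim N(Q^{-1}X^TY,\ Q^{-1}). \tag{2}$$

All distributions below are conditional on $Y$. The linear predictor $\eta=X\beta$ has posterior $N(HY,H)$, where $H=XQ^{-1}X^T$. By (1), $X$ and $X_0$ have the same column space $S$. The orthogonal projection onto it is $\Pi=X_0(X_0^TX_0)^{-1}X_0^T$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $A\le B$ when $B-A$ is nonnegative definite.

The sampler updates each block once per iteration, in any fixed order. The full conditional of $\beta_i$ is normal with precision $Q_{ii}$ and mean $Q_{ii}^{-1}(X_i^TY-\sum_{j\ne i}Q_{ij}\beta_j)$. Hence

$$Q_{ii}\beta_i^{(t+1)}+\sum_{j\text{ before }i}Q_{ij}\beta_j^{(t+1)}+\sum_{j\text{ after }i}Q_{ij}\beta_j^{(t)}=X_i^TY+\zeta_i^{(t)},$$

where the $\zeta_i^{(t)}\sim N(0,Q_{ii})$ are independent of each other and of the past. List the blocks in updating order, and let $M$ be the block lower triangular part of $Q$, including the diagonal blocks. It is nonsingular because those blocks are. Stacking the equations gives

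$$M(\beta^{(t+1)}-\beta^{(t)})=X^TY-Q\beta^{(t)}+\zeta^{(t)},\qquad \zeta^{(t)}\sim N(0,\ M+M^T-Q). \tag{3}$$

This derivation applies equally to any other partition of the coordinates. Both theorems turn out to be statements about the matrix

$$K=XM^{-1}X^T .$$

### 3.1 Autocorrelation of estimable parameters

Suppose that $\beta^{(t)}$ has the distribution (2). Then $\operatorname{cov}(Q\beta^{(t)},\eta^{(t)})=X^T$. Multiplying (3) by $XM^{-1}$ and taking covariances with $\eta^{(t)}$ gives $\operatorname{cov}(\eta^{(t+1)}-\eta^{(t)},\eta^{(t)})=-K$, that is,

$$\operatorname{cov}(\eta^{(t+1)},\eta^{(t)})=H-K. \tag{4}$$

It remains to see that $H$ and $K$ are both close to $\Pi$. Put $H_i=X_iQ_{ii}^{-1}X_i^T$.

First, $K$ is one pass of backfitting. For $y\in S$ let $z=M^{-1}X^Ty$, and let $r_i=y-\sum_{j\text{ before }i}X_jz_j\in S$. Since $Q_{ij}=X_i^TX_j$ for $j\ne i$, block row $i$ of $Mz=X^Ty$ reads $Q_{ii}z_i=X_i^Tr_i$. So the next residual is $r_i-X_iz_i=(\Pi-H_i)r_i$. The first residual is $y$, and the one left at the end is $y-Xz=y-Ky$. Therefore

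$$\Pi-K=\prod_i(\Pi-H_i), \tag{5}$$

with earlier blocks to the right. (On $S^\perp$ both sides vanish.)

Second,

$$0\le H_i\le H\le\Pi\qquad(i=0,\dots,b). \tag{6}$$

The first two inequalities hold because $H$ is the variance of $\eta$ and $H_i$ is its conditional variance given the blocks other than $\beta_i$. For the third, $X^TX\le Q$ gives $H^2=XQ^{-1}(X^TX)Q^{-1}X^T\le H$. So the eigenvalues of $H$ lie in $[0,1]$, and its range lies in $S$.

Now let $\delta=\|\Pi-H_0\|$. By (6), $\|\Pi-H\|\le\delta$. Also by (6), every factor in (5) has norm at most one. One of these factors is $\Pi-H_0$, so $\|\Pi-K\|\le\delta$ wherever it stands. Finally, $H_0=X_0(X_0^TX_0+V_0/\sigma_0^2)^{-1}X_0^T\to\Pi$ as $\sigma_0^2\to\infty$. With (4), this proves the first theorem of GCT, together with a bound.

**Theorem 1.** *In model (1), suppose that $Q$ is nonsingular and that the Gibbs sampler updates the blocks $\beta_0,\dots,\beta_b$ in any fixed order. At stationarity,*

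$$\|\operatorname{cov}(\eta^{(t+1)},\eta^{(t)}\mid Y)\|\le2\|\Pi-H_0\|\longrightarrow0\qquad\text{as }\sigma_0^2\to\infty .$$

The bound involves only $X_0$ and $V_0/\sigma_0^2$. The convergence is thus uniform in the updating order, the number of blocks, and the designs and priors of the other blocks.

**Remark 1.** Diagonalizing $X_0^TX_0$ and $V_0$ simultaneously gives $\delta=\lambda/(\lambda+\sigma_0^2)$, where $\lambda$ is the largest eigenvalue of $(X_0^TX_0)^{-1}V_0$. Any estimable function is $u^T\eta$ for some $u\in S$, and by (6) its variance is at least $(1-\delta)\|u\|^2$. Hence the lag-one correlation between any two nonzero estimable functions is at most $2\delta/(1-\delta)$ in absolute value. For two jointly normal vectors, the largest correlation between square integrable functions equals the largest correlation between linear functions (Kolmogorov and Rozanov, 1960). The same bound therefore holds for all nondegenerate square integrable functions of $\eta$.

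### 3.2 Exact sampling of estimable parameters

We now let all the variance components grow. The sampler may update the blocks $\beta_i$, single coordinates, or the groups of any other partition, in a fixed order. Let $L$ be the corresponding block lower triangular part of $X^TX$, including the diagonal blocks.

**Theorem 2.** *In model (1) with target (2), suppose that $L$ is nonsingular and that $L^{-1}$ is a generalized inverse of $X^TX$:*

$$X^TX\,L^{-1}\,X^TX=X^TX. \tag{7}$$

*As $\min_i\sigma_i^2\to\infty$, the posterior of $\eta$ tends to $N(\Pi Y,\Pi)$, and the transition distribution from each state tends to that of the Gibbs sampler with a flat prior. For this limiting sampler, from any start:*

*(a) $\eta^{(1)},\eta^{(2)},\dots$ are independent draws from $N(\Pi Y,\Pi)$;*

*(b) $\beta^{(t)}$ diverges, in the sense that $P(\|\beta^{(t)}\|\le c)\to0$ as $t\to\infty$ for every $c$. In particular, there is no stationary probability distribution.*

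Since $\Pi=X(X^TX)^-X^T$ for every generalized inverse, $N(\Pi Y,\Pi)$ is the unique proper posterior for $\eta$ that appears in GCT. The flat-prior posterior for $\beta$ is improper, being constant along the null space of $X$.

*Proof.* By (6), $H\to\Pi$, which gives the limit of the posterior of $\eta$. Also $Q\to X^TX$ and $M\to L$. As $L$ is nonsingular, the normal transition distribution defined by (3) converges to the one defined by

$$L(\beta^{(t+1)}-\beta^{(t)})=X^T(Y-\eta^{(t)})+\zeta^{(t)},\qquad\zeta^{(t)}\sim N(0,D), \tag{8}$$

where $D=L+L^T-X^TX$. This is the flat-prior sampler. The matrix $D$ is the block diagonal part of $X^TX$, and it is positive definite because $\det D=\det L\ne0$.

In the limit $K=XL^{-1}X^T$, and (7) says that $X^T(K-\Pi)X=0$. Since $K=\Pi K\Pi$, this is equivalent to $K=\Pi$. Multiplying (8) by $XL^{-1}$ and using $\Pi\eta^{(t)}=\eta^{(t)}$, we get

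$$\eta^{(t+1)}=\Pi Y+XL^{-1}\zeta^{(t)}.$$

The last term is normal and independent of the past. It has mean zero and variance

$$XL^{-1}(L+L^T-X^TX)L^{-T}X^T=K^T+K-KK^T=\Pi .$$

This proves (a).

By (1), there is a $v\ne0$ with $Xv=0$. Multiplying (8) by $v^T$ gives

$$v^TL\beta^{(t+1)}=v^TL\beta^{(t)}+v^T\zeta^{(t)} .$$

So $v^TL\beta^{(t)}$ is a Gaussian random walk with step variance $v^TDv>0$. The probability that it lies in any given bounded interval tends to zero, which proves (b). ∎

**Remark 2.** When the sampler updates the blocks $\beta_i$ themselves and $L$ is nonsingular, condition (7) is automatic. The derivation of (5) needs only nonsingular diagonal blocks, so it remains valid at $V=0$. There $H_0=\Pi$, the product vanishes, and $K=\Pi$.

## 4 A One-Way ANOVA Example

Let $Y_{ij}=\mu+\alpha_i+\epsilon_{ij}$ for $i=1,\dots,k$ and $j=1,\dots,m$, and put $n=km$. Take independent priors $\alpha_i\sim N(0,\sigma_\alpha^2)$ and $\mu\sim N(0,\sigma_\mu^2)$, with blocks $\beta_0=(\alpha_1,\dots,\alpha_k)^T$ and $\beta_1=\mu$. Write

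$$J=\frac{\mathbf 1\mathbf 1^T}{n},\qquad h_\alpha=\frac{m\sigma_\alpha^2}{1+m\sigma_\alpha^2},\qquad h_\mu=\frac{n\sigma_\mu^2}{1+n\sigma_\mu^2},\qquad a=1+m\sigma_\alpha^2+n\sigma_\mu^2 .$$

Then $H_0=h_\alpha\Pi$, $H_1=h_\mu J$ and $H=h_\alpha(\Pi-J)+(1-1/a)J$. For either updating order, (4) and (5) give

$$\operatorname{cov}(\eta^{(t+1)},\eta^{(t)}\mid Y)=-\frac{h_\alpha h_\mu}{a}\,J .$$

With $\sigma_\mu^2$ fixed, this is of exact order $1/\sigma_\alpha^2$, so the rate in Theorem 1 cannot be improved in general.

By (6), the posterior variance of $\mu+\alpha_i$ is at least $h_\alpha/m$. Its lag-one autocorrelation is therefore at most $1/(ka)$ in absolute value. For $k=5$, $m=10$ and $\sigma_\mu^2=1$, this is below $0.004$ whatever the value of $\sigma_\alpha^2$. GCT (Table 2) observed negligible autocorrelation in this design even under a prior forcing $\sigma_\alpha^2$ to be small. Their simulations treat the variance components as unknown, so the comparison is only qualitative.
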